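\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Single-Server Private Linear Transformation with Individual Privacy: An Inverse-Ackermann Law for the Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the capacity $C$ of single-server Private Linear Transformation with individual privacy. A user wants $L$ maximum distance separable (MDS) combinations of $D$ out of $K$ messages, and the server must not learn whether any particular message is involved. The known upper and lower bounds on $1/C$ can differ by an amount of order $D/L$. We show that $1/C\le \lfloor K/D\rfloor+\alpha(D/L)+144$ for all parameters, where $\alpha$ is the inverse Ackermann function. We also show that the term $\alpha(D/L)$ is necessary, with the same coefficient, even for non-linear protocols: $1/C\ge K/D+\alpha(D/L)-9$ for all residues of $K$ modulo $D$ outside an explicit set whose density vanishes as $D/L$ grows. This determines $1/C$ up to an absolute additive constant for almost all residues. Finally, we characterize the parameters for which the earlier converse is tight, and we find the exact capacity for new families of parameters, including all those with $K \bmod D\le\sqrt{D/2}$.
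\end{abstract}

\section{Introduction}

The subject of this work is single-server \emph{Private Linear Transformation with individual privacy} (IPLT), a problem posed by Heidarzadeh, Esmati, and Sprintson~\cite{HES,EHS}. A server holds $K$ messages, and a user needs $L$ linear combinations of $D$ of them. After seeing the query, the server must still regard each message as having probability $D/K$ of being involved. For example, a user may wish to reduce the dimension of a few selected features of a dataset without disclosing whether any given feature was selected. The capacity $C$ is the best possible ratio of the size of the demand to the size of the download.

Individual privacy was introduced in~\cite{HKRS} for information retrieval with side information, and was extended to linear computation in~\cite{HS}. Under the stronger requirement of joint privacy, the capacity is $L/(K-D+L)$~\cite{JPLT}. For IPLT with MDS coefficient matrices, write $K=nD+R$ with $0\le R<D$. Theorems~1 and~2 of~\cite{HES} state that
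\begin{equation}\label{eq:old}
n+\min\left\{1,\frac RL\right\}\le \frac1C\le n+\min\left\{\frac{R}{\gcd(D,R)},\frac RL\right\}.
\end{equation}
The two sides agree if $R\le L$ or $R\mid D$. A later study of the multi-server problem~\cite{EH} needs the same divisibility condition for $L=1$, and records the other cases as open even for one server. To our knowledge, \eqref{eq:old} has not been improved.

For $R=D-1$, the gap in~\eqref{eq:old} grows linearly with $D/L$. This raises two questions. (i)~How much does it really cost that $D$ does not divide $K$? (ii)~Is the left-hand side of~\eqref{eq:old} attained in any further case?

\subsection{Main Contributions}

We answer the first question up to an absolute constant, both for the worst residue $R$ and for almost all residues. The overhead $1/C-K/D$ is then $\alpha(D/L)+O(1)$, where $\alpha$ is the inverse Ackermann function. Thus neither side of~\eqref{eq:old} gives the correct order of the overhead. Our protocol nests interference alignment. One more level of nesting costs $L$ more downloaded combinations, and moves the range of attainable parameters up one level of the Ackermann hierarchy. Our converse shows that a small overhead forces $K/D$ to lie at, or just above, a fraction with a bounded denominator. The answer to the second question is no, and its proof leads to new exact values of the capacity.

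Some ingredients are borrowed. The entropy inequality in Lemma~\ref{lem:value} comes from~\cite{HES}. Appending a separately coded block of $D$ messages is the partition-and-code idea of~\cite{Kadhe}, as used in~\cite{HES}, and our way of merging blocks extends the partial alignment of~\cite{HS,HES}. Lemma~\ref{lem:dense} is a nested form of the greedy expansion into unit fractions~\cite{Syl}. The step count in Lemma~\ref{lem:refine} is the standard bound for controlled lexicographic descent (see~\cite{FFSS}). An iterated refinement is also used in~\cite{GLPR} to bound the support of fractional covers, under a different hypothesis.

\subsection{Notation}

We write $[m]=\{1,\dots,m\}$, and $f^{(j)}$ for the $j$-fold iterate of $f$. Following~\cite{CLRS}, for integers $x\ge1$ we let
\[
A_0(x)=x+1,\qquad A_{k+1}(x)=A_k^{(x+1)}(x),
\]
and we let $\alpha(z)=\min\{k\ge0:A_k(1)\ge z\}$. The value $A_k(x)$ increases with both $k$ and $x$. We have $A_2(x)=2^{x+1}(x+1)-1$, $A_3(1)=2047$, and $A_{k+1}(1)=A_k(A_k(1))$. In particular, $A_k(1)\ge2^{k+4}$ for $k\ge3$, and $\alpha(z)\le4$ for $z\le2^{2047}$.

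\section{Problem Setup}

\subsection{Models and Assumptions}

We use the model of~\cite{HES}. Let $1\le L\le D\le K$. The messages $\mathbf X_1,\dots,\mathbf X_K$ are independent and uniform in $\F_q^N$, so each has entropy $B=N\log_2q$. The support $\mathbf W$ is a uniform $D$-subset of $[K]$. The coefficient matrix $\mathbf V$ is uniform in the set $\mathbb V$ of $L\times D$ MDS matrices over $\F_q$, that is, matrices whose $L\times L$ submatrices are all invertible. The variables $\mathbf X,\mathbf W,\mathbf V$ are independent. The user's demand is $\mathbf Z=\mathbf V\mathbf X_{\mathbf W}$, where the rows of $\mathbf X_{\mathbf W}$ are the messages indexed by $\mathbf W$.

\subsection{Privacy and Recoverability Conditions}

The user forms a discrete query $\mathbf Q$ from $(\mathbf W,\mathbf V)$ and private randomness. The server returns an answer $\mathbf A$, which is a function of $(\mathbf Q,\mathbf X)$. \emph{Individual privacy} requires
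\[
\Pr(i\in\mathbf W\mid\mathbf Q=Q)=D/K
\]
for every $i\in[K]$ and every possible query $Q$. \emph{Recoverability} requires $H(\mathbf Z\mid\mathbf A,\mathbf Q,\mathbf W,\mathbf V)=0$.

\subsection{Problem Statement}

The rate of a protocol meeting both conditions is $LB/H(\mathbf A)$. We seek the capacity $C$, the supremum of the rates over all such protocols and all field sizes $q$. Our results hold for every message length $N$.

\section{Main Results}

Theorems~\ref{thm:conv} and~\ref{thm:ach} give an upper and a lower bound on the capacity, and Corollary~\ref{cor:main} combines them. Theorem~\ref{thm:exact} gives exact values. The proofs are in Sections~\ref{sec:conv}--\ref{sec:exact}.

Throughout, $n=\lfloor K/D\rfloor$, $R=K\bmod D$, and $\alpha=\alpha(D/L)$. We call $R$ \emph{exceptional} if there are integers $a,b$ with
\begin{equation}\label{eq:exc}
1\le b\le D^{1/4}\qquad\text{and}\qquad 0\le\frac RD-\frac ab\le\frac1{2^{\alpha+2}b^3}.
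\end{equation}

\begin{theorem}\label{thm:conv}
If $R$ is not exceptional, then
\[
C\le\left(\frac KD+\max\{\alpha-9,0\}\right)^{-1}.
\]
\end{theorem}

The proof views the posterior distribution of the support as a fractional partition of $[K]$, and approximates it by a linear program of bounded size.

\begin{theorem}\label{thm:ach}
For all $K,D,L$,
\[
C\ge\left(n+\alpha+144\right)^{-1}.
\]
\end{theorem}

The protocols behind this bound are linear, perfectly private, and error-free. They reach the stated rate in the limit $q\to\infty$.

\begin{corollary}\label{cor:main}
Fix $D\ge2$ and $L\le D$. For $R=D-1$, and for all but at most $2^{-\alpha-1}D+\sqrt D$ of the $D$ residues $R$, every $K=nD+R$ with $n\ge1$ satisfies
\[
\alpha(D/L)-9\le\frac1C-\frac KD\le\alpha(D/L)+144.
\]
\end{corollary}

\begin{proof}
Condition~\eqref{eq:exc} forces $0\le a<b$. Hence the number of exceptional residues is at most
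\[
\sum_{b\le D^{1/4}}b\left(2^{-\alpha-2}b^{-3}D+1\right)\le2^{-\alpha-1}D+\sqrt D.
\]
If $R=D-1$ were exceptional, then $1/b-1/D\le1/(4b)$. This gives $D\le\frac43D^{1/4}$, which is false for $D\ge2$. Now apply Theorems~\ref{thm:conv} and~\ref{thm:ach}.
\end{proof}

\begin{theorem}\label{thm:exact}
If $R>L$ and $R\nmid D$, then
\[
C\le\left(n+1+\frac1L\right)^{-1}.
\]
Equality holds if, in addition, $R=L+1$ or $2\,((-D)\bmod R)\le\lceil D/R\rceil+1$.
\end{theorem}

\begin{remark}
By Theorem~\ref{thm:exact}, the converse in~\eqref{eq:old} is tight if and only if $R\le L$ or $R\mid D$. The last condition of the theorem holds whenever $D\ge2R^2$. Together with~\eqref{eq:old}, this gives the capacity for every $L$ when $R\le\sqrt{D/2}$. The condition also covers some large residues. For $K=1001$, $D=667$, and $L<334$, the capacity is $(2+1/L)^{-1}$. At $L=1$ this is $1/3$, whereas~\eqref{eq:old} gives $1/335\le C\le1/2$.
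\end{remark}

\begin{remark}
For $R=D-1\ge L$, the bounds in~\eqref{eq:old} are $n+1$ and $n+(D-1)/L$, and the true value is $n+\alpha(D/L)+O(1)$. We have not optimized the constants. Theorem~\ref{thm:ach} improves~\eqref{eq:old} once the minimum on its right-hand side exceeds $\alpha+144$. Theorem~\ref{thm:conv} is numerically stronger than~\eqref{eq:old} only for enormous $D/L$. Its role is to show that Theorem~\ref{thm:ach} is optimal up to the additive constant.
\end{remark}

\section{Linear IPLT Protocols and Subspace Configurations}

In this section, we reduce the construction of protocols to a few arithmetic rules. The parameter $L$ is fixed, and $o(1)$ refers to $q\to\infty$.

A \emph{configuration of dimension $d$} on a finite set $I$ specifies, for every sufficiently large $q$, subspaces $F_i\subseteq\F_q^d$ ($i\in I$), each of dimension at least $L$. Draw $g_i\in F_i$ uniformly and independently, and let $G_S$ be the span of $\{g_i:i\in S\}$. A set $S\subseteq I$ is \emph{$z$-removable} if, with probability $1-o(1)$,
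\begin{equation}\label{eq:rem}
\dim G_S\le z\qquad\text{and}\qquad\dim(F_j+G_S)-\dim G_S\ge L\quad\text{for all }j\in I\setminus S.
\end{equation}
The empty set is $0$-removable, and $I$ is $d$-removable. A \emph{plain block} is a configuration of dimension $L$, so that all its subspaces equal $\F_q^L$.

For integers $u\ge1$ and $0\le e\le u$, a \emph{$(u,e)$-design of dimension $d$} consists of a configuration of dimension $d$ on $u$ indices and a probability distribution on its $(d-L)$-removable $e$-subsets. Each index must lie in the random subset with probability $e/u$. Let $d(u,e)$ be the least dimension of a $(u,e)$-design.

\begin{lemma}\label{lem:protocol}
$C\ge L/d(K,K-D)$.
\end{lemma}

\begin{proof}
Take a $(K,K-D)$-design of dimension $d$ with distribution $p$. For each $S$ with $p(S)>0$ and each value of $(g_i)_{i\in S}$, fix a linear map $\Phi:\F_q^d\to\F_q^L$ that vanishes on $G_S$ and maps every $F_j$ with $j\notin S$ onto $\F_q^L$, if such a map exists. It exists whenever~\eqref{eq:rem} holds and $q$ is large, since a random map vanishing on $G_S$ then works with probability $1-o(1)$.

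Call $g=(g_1,\dots,g_K)$ \emph{regular} if, for every $S$ with $p(S)>0$, the map $\Phi$ exists and the matrix $[\Phi g_j]_{j\notin S}$ is MDS. Given $(g_i)_{i\in S}$, this matrix is uniform when it is defined. So the regular tuples form a fraction $\theta=1-o(1)$ of $\prod_iF_i$. The protocol has three steps.

\textbf{Step 1:} The user draws $S$ from $p$, a uniform permutation $\pi$ of $[K]$ with $\pi(W)=[K]\setminus S$, and uniform vectors $g_i\in F_i$ for $i\in S$. For $i\in W$, let $v_i$ be the column of $V$ that multiplies $X_i$. If $\Phi$ exists, the user draws $g_{\pi(i)}\in F_{\pi(i)}$ uniformly subject to $\Phi g_{\pi(i)}=v_i$. The query is $(\pi,g)$ if this produces a regular tuple. Otherwise it is a special symbol $\bot$.

\textbf{Step 2:} The server answers $(\pi,g)$ with the $d\times N$ matrix $Y=\sum_ig_{\pi(i)}X_i$. It answers $\bot$ with all the messages.

\textbf{Step 3:} The user computes $\Phi Y=VX_W$, or computes the demand directly if the query was $\bot$.

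To check privacy, fix $\pi$, a regular $g$, and a support $W$, and put $S=[K]\setminus\pi(W)$. If $p(S)>0$, exactly one $V\in\mathbb V$ is consistent with these data. Therefore
\begin{equation}\label{eq:post}
\Pr\big(\mathbf W=W,\ \mathbf Q=(\pi,g)\big)=p(S)\cdot\frac{q^{LD}}{K!\,|\mathbb V|\prod_i|F_i|}.
\end{equation}
Given this query, the set $[K]\setminus\pi(\mathbf W)$ thus has distribution $p$, and each index lies in $\mathbf W$ with probability $D/K$. By total probability, the same holds for the only remaining query $\bot$, if it occurs.

Summing~\eqref{eq:post} gives $\Pr(\mathbf Q\ne\bot)=\theta q^{LD}/|\mathbb V|\ge\theta$. Hence $H(\mathbf A)\le1+dB+(1-\theta)KB=(d+o(1))B$.
\end{proof}

\begin{lemma}\label{lem:glue}
Let $d\ge L$, and take configurations on disjoint sets $I_1,\dots,I_m$. There is a configuration of dimension $d$ on their union with the following property. Whenever each $S_h\subseteq I_h$ is $z_h$-removable and $\sum_hz_h\le d-L$, the set $S=\bigcup_hS_h$ is $(d-L)$-removable.
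\end{lemma}

\begin{proof}
In the direct sum of the ambient spaces, each such $S$ satisfies~\eqref{eq:rem} with $z=d-L$, with probability $1-o(1)$. In that event, for each $j\notin S$, choose an $L$-dimensional $F_j'\subseteq F_j$ that meets $G_S$ trivially. A uniform linear map $\Theta$ into $\F_q^d$ is injective on $G_S\oplus F_j'$ with probability at least $1-1/(q-1)$, because this space has dimension at most $d$.

The number of pairs $(S,j)$ does not depend on $q$. By averaging, some fixed $\Theta$ has all these properties with probability $1-o(1)$ over $g$. Use the subspaces $\Theta F_i$. The vector $\Theta g_i$ is uniform in $\Theta F_i$, and the case $S=\emptyset$ shows that $\dim\Theta F_i\ge L$.
\end{proof}

\begin{lemma}\label{lem:rules}
Whenever the terms are defined,
\begin{align}
d(u,e)&\le e+L,\qquad d(e,e)\le2L,\label{eq:base}\\
d(u_1+u_2,e)&\le\max\{d(u_1,e),d(u_2,e)\},\label{eq:merge}\\
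d(2u-e,u)&\le d(u,e)+L.\label{eq:append}
\end{align}
\end{lemma}

\begin{proof}
For the first bound in~\eqref{eq:base}, let every $F_i$ be $\F_q^{e+L}$ and use a uniform $e$-subset. This corresponds to the jointly private rate of~\cite{JPLT}. For the second, embed a plain block in $\F_q^{2L}$.

For~\eqref{eq:merge}, choose the $h$th design with probability $u_h/(u_1+u_2)$ and draw a subset from it. Every index is selected with probability $e/(u_1+u_2)$, and Lemma~\ref{lem:glue} applies.

For~\eqref{eq:append}, take a $(u,e)$-design of dimension $d$ on $I$, and a disjoint plain block $P$ of size $u-e$. With probability $u/(2u-e)$, select $S\cup P$, where $S$ is drawn from the design. Otherwise select $I$. Both sets have size $u$, and every index is selected with probability $u/(2u-e)$. In both cases $\sum_h z_h\le d$, so Lemma~\ref{lem:glue} applies in dimension $d+L$.
\end{proof}

We use two consequences of these rules. First, $n-1$ applications of~\eqref{eq:append} and Lemma~\ref{lem:protocol} give
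\begin{equation}\label{eq:reduce}
1/C\le n-1+d(D+R,R)/L.
\end{equation}
Second, for $m\ge2$ and integers $f_1,\dots,f_{\lfloor m/2\rfloor}\in[0,e]$,
\begin{equation}\label{eq:nest}
d\Big(me-\sum_jf_j,\ e\Big)\le L+\max_jd(e,f_j).
\end{equation}
To see this, build $(2e-f_j,e)$-designs by~\eqref{eq:append}, add an $(e,e)$-design if $m$ is odd, and merge them all by~\eqref{eq:merge}.

\section{Proof of Theorem~\ref{thm:conv}}\label{sec:conv}

Consider any protocol, linear or not, over any field. Fix a query $Q$ with $H(\mathbf A\mid\mathbf Q=Q)\le H(\mathbf A)$. Give each $D$-set $W$ the \emph{weight} $\frac KD\Pr(\mathbf W=W\mid\mathbf Q=Q)$, and call the sets of positive weight \emph{members}. The total weight is $K/D$. By privacy, the members containing any one index have total weight $1$.

The \emph{increments} of a sequence of members $W_1,\dots,W_t$ are $N_i=|W_i\setminus\bigcup_{j<i}W_j|$. Its \emph{value} is $\sum_i\min\{1,N_i/L\}$. The next inequality is taken from the proof of~\cite[Lemma~2]{HES}.

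\begin{lemma}\label{lem:value}
Every sequence of members has value at most $H(\mathbf A)/(LB)$.
\end{lemma}

\begin{proof}
Choose $V_i$ so that $(W_i,V_i,Q)$ has positive probability. The messages are independent of $(\mathbf W,\mathbf V,\mathbf Q)$, so the answer to $Q$ determines every $V_i\mathbf X_{W_i}$. By the MDS property, $V_i\mathbf X_{W_i}$ has entropy $\min\{L,N_i\}B$ given the messages indexed by $\bigcup_{j<i}W_j$. The chain rule gives the claim.
\end{proof}

Since $\min\{1,N_i/L\}\ge N_i/D$, listing all members gives $C\le D/K$. This settles the case $\alpha\le9$. For the rest of the section, let $k=\alpha-9\ge1$, so that $D/L>A_{k+8}(1)\ge100k$. Suppose that the protocol has rate at least $(K/D+k)^{-1}$. Then
\begin{equation}\label{eq:hyp}
\text{every sequence of members has value at most }K/D+k.
\end{equation}
We show that $R$ is exceptional.

\subsection{Enclosing the Members in Few Small Sets}

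A \emph{hull} is a nonempty union of members. Its \emph{height} $h(U)$ is the largest $h$ for which there are hulls $U_0\subset\dots\subset U_h=U$ with $|U_i\setminus U_{i-1}|\ge L$ for all $i$. Given such a chain, list the members inside $U_0$, then those inside $U_1$, and so on. Each stage covers at least $L$ new indices. We obtain a sequence with union $U$ and value at least $h(U)+1$. The remaining members add at least $(K-|U|)/D$ to the value, so~\eqref{eq:hyp} gives
\begin{equation}\label{eq:height}
h(U)\le k+1\qquad\text{if }|U|\le2D.
\end{equation}
A list of hulls \emph{refines} $U$ if every member inside $U$ lies inside some hull of the list. Put $\beta(s)=(8s+8)^{2^s}$.

\begin{lemma}\label{lem:split}
Let $s\ge2$ be an integer with $\beta(s)\le D/L$. If $h(U)\le s$ and $|U|>(1+1/s)D$, then $U$ is refined by at most $\beta(s)$ hulls, each contained in $U$ and of smaller height.
\end{lemma}

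\begin{proof}
Define the \emph{gap} of a hull $U'\subseteq U$ to be $|U\setminus U'|/|U|$. Let $\gamma_j=8(8s+8)^{-2^j}$. Then $\gamma_0=1/(s+1)$, $\gamma_{j+1}=\gamma_j^2/8$, and $L/|U|\le\gamma_s$.

Start from a member $U_0\subseteq U$. Its gap is at least $\gamma_0$. Given $U_j$, choose if possible a hull $U_{j+1}$ with $U_j\subset U_{j+1}\subseteq U$, with $|U_{j+1}\setminus U_j|\ge L$, and with gap at least $\gamma_{j+1}$. This process stops at some $j<s$, since reaching $U_s$ would give $h(U)\ge s+1$.

Let $U'\supseteq U_j$ be inclusion-maximal among the hulls in $U$ with gap at least $\gamma_{j+1}$. Because the process stopped, $|U'\setminus U_j|<L$. So $U'$ has gap at least $\gamma_j-\gamma_s\ge\gamma_j/2$. Also $|U\setminus U'|\ge L$, and hence $h(U')<h(U)$. The hulls $U'$ obtained from all starting members refine $U$.

Suppose that $M$ distinct hulls arise with the same $j$, and let $\mu\ge M\gamma_j/2$ be the sum of their gaps. By maximality, the union of any two of them has gap less than $\gamma_{j+1}$. Apply the Cauchy--Schwarz inequality to the sum of the indicators of their complements in $U$:
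\[
\mu^2\le\mu+M^2\gamma_j^2/8\le\mu+\mu^2/2.
\]
Thus $\mu\le2$ and $M\le4/\gamma_j$. Finally, $\sum_{j<s}4/\gamma_j\le8/\gamma_{s-1}\le\beta(s)$.
\end{proof}

\begin{lemma}\label{lem:refine}
Let $s\ge\max\{6,k+1\}$ be an integer with $A_{k+6}(s)\le D/L$, and let $h(U)\le s$. There is an integer $M\ge s$ with $M^{4M}\le A_{k+6}(s)$ such that $U$ is refined by at most $M$ hulls, each of size at most $(1+M^{-4M})D$.
\end{lemma}

\begin{proof}
For $x\ge6$ we have $x^{4x}\le2^{2^x}$ and $2\beta(x)^x\le2^{2^{2^x}}$. Since $A_2(x)\ge2^x$ and $A_3(x)\ge A_2^{(5)}(x)$, it follows that
\begin{equation}\label{eq:elem}
\beta(x)^x\le A_3(x)\qquad\text{and}\qquad x+\beta(x^{4x})\le A_3(x).
\end{equation}
Starting from $U$, split every hull larger than $2D$ by Lemma~\ref{lem:split} with parameter $s$. Heights decrease, so this ends within $s$ rounds. It leaves at most $A_3(s)$ hulls, all of height at most $k+1$ by~\eqref{eq:height}.

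Set a counter $M=A_3(s)$ and repeat the following step. If some hull in the list is larger than $(1+M^{-4M})D$, split it with parameter $M^{4M}$, and replace $M$ by $A_3(M)$. By~\eqref{eq:elem}, the list always has at most $M$ hulls, and the step is allowed whenever $A_3(M)\le D/L$.

We claim the following. If a run of consecutive steps splits only hulls of height less than $j$, and moves the counter from $x$ to $x'$, then $A_3(x')\le A_{j+3}(x)$. For $j=0$ the run is empty and the claim holds. Consider a run for $j+1$. It creates no hull of height $j$, so at most $x$ of its steps split such a hull. These steps cut it into at most $x+1$ runs for $j$. By induction, each of these runs, followed by one more update of the counter, takes a value $y$ to at most $A_{j+3}(y)$. Hence $A_3(x')\le A_{j+3}^{(x+1)}(x)=A_{j+4}(x)$, as claimed.

With $j=k+2$, we find that at all times
\[
A_3(M)\le A_{k+5}(A_3(s))\le A_{k+6}(s)\le D/L.
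\]
So every required step is allowed. The counter increases and is bounded, so the process stops. The final list and counter have the stated properties.
\end{proof}

\subsection{Removing the Dependence on $K/D$}

The height of $[K]$ grows with $K/D$. The next lemma lets us set aside all but a bounded part of the weight.

\begin{lemma}\label{lem:cluster}
There are $m\ge K/D-9k$ disjoint families of members, called clusters, with leaders $W_1,\dots,W_m$ belonging to them, such that:
\begin{itemize}
\item[(i)] $W_j$ has at least $L$ indices that lie in no member outside cluster $j$;
\item[(ii)] $|W\setminus W_j|\le o_j+L$ for each $W$ in cluster $j$, where $o_j\ge0$ and $\sum_jo_j\le2kD$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a longest sequence $W_1,\dots,W_t$ whose increments are all at least $L$, and let $Y$ be the set of uncovered indices. Every member has fewer than $L$ indices in $Y$. Appending all other members therefore gives $t+|Y|/L\le K/D+k$. In terms of $\Omega=tD-(K-|Y|)\ge0$, this reads
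\[
\Omega+|Y|(D/L-1)\le kD.
\]
Hence $\Omega\le kD$ and $|Y|\le D$, and so $t\ge K/D-1$.

Let $P_j=W_j\setminus\bigcup_{i\ne j}W_i$ and $o_j=D-|P_j|$. An index covered $c\ge2$ times contributes $c$ to $\sum_jo_j$ and $c-1$ to $\Omega$. Thus $\sum_jo_j\le2kD$, and at most $8k$ values of $j$ have $o_j>D/4$. For each other $j$, let cluster $j$ consist of the members $W$ with $|P_j\setminus W|<L$. There are at least $K/D-9k$ clusters. They are disjoint, since each member of cluster $j$ has more than $D/2$ indices in $P_j$. Property~(ii) follows from $|W\setminus W_j|=|W_j\setminus W|$.

A member $W$ outside cluster $j$ satisfies $|W\cap P_j|<L$. Otherwise, the sequence $(W_i)_{i\ne j}$ followed by $W$ and $W_j$ would have $t+1$ increments of size at least $L$. Let $P'$ be the part of $P_j$ covered by members outside cluster $j$. Listing these members after $(W_i)_{i\ne j}$ gives value at least $t-1+|P'|/L$. By~\eqref{eq:hyp}, $|P'|\le(k+2)L$. So $|P_j\setminus P'|\ge3D/4-(k+2)L\ge L$, which is~(i). Renumber the clusters as $1,\dots,m$.
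\end{proof}

\subsection{The Linear Program}

Put $\ell=10k$, $s_0=A_{k+7}(1)$, and $s_{i+1}=A_{k+6}(s_i^2)$. Then $s_0\ge2^{k+11}=2^{\alpha+2}>2\ell$. Since $x^2\le A_{k+6}(x)$,
\[
s_{\ell+1}\le A_{k+6}^{(2\ell+2)}(s_0)\le A_{k+7}(s_0)=A_{k+8}(1)<D/L.
\]
Let $J_i=\{j\in[m]:o_j\le D/s_i\}$. By~(ii), $m-|J_i|\le2ks_i$.

List the members cluster by cluster, in order of increasing $o_j$, starting each cluster with its leader. By~(i), each leader contributes $1$ to the value. The non-leaders therefore contribute at most $K/D+k-m\le\ell$ in total. In particular, at most $\ell$ of them have increment at least $L$. Choose $i\in\{0,\dots,\ell\}$ so that none of these lies in a cluster of $J_i\setminus J_{i+1}$, and put $J=J_i$.

The clusters of $J$ form an initial part of the list. By~(ii) and the choice of $i$, a non-leader in this part that contributes $v$ to the value has increment at most $v(D/s_{i+1}+L)\le2vD/s_{i+1}$. So the union $U_J$ of the members of these clusters satisfies
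\begin{equation}\label{eq:UJ}
|U_J|\le\left(|J|+2\ell/s_{i+1}\right)D.
\end{equation}

Let $U$ be the union of all other members. By~(i), appending the leaders of $J$ to any sequence inside $U$ adds $|J|$ to its value. If $U\ne\emptyset$, it follows that
\[
h(U)\le K/D+k-|J|\le\ell+2ks_i\le s_i^2.
\]
Lemma~\ref{lem:refine} gives an integer $M\ge s_i^2$ with $M^{4M}\le s_{i+1}$, and a list of at most $M$ hulls of size at most $(1+M^{-4M})D$ that refines $U$. If $U=\emptyset$, use $M=s_i^2$ and the empty list.

Let $\tau$ be the least total of nonnegative weights on the hulls of this list under which every index outside $U_J$ receives weight at least $1$. Clearly $\tau\le M$. The minimum is attained at a vertex, which solves a nonsingular $0/1$ system of order at most $M$. By Cramer's rule, $\tau$ is a fraction with denominator $b\le M!\le M^M\le D^{1/4}$.

Each cluster has weight at least $1$ by~(i). So the members outside the clusters of $J$ have total weight at most $K/D-|J|$. They give weight $1$ to each index outside $U_J$. Moving the weight of each such member to a listed hull containing it shows that $\tau\le K/D-|J|$. On the other hand, counting indices gives $\tau(1+M^{-4M})D\ge K-|U_J|$. With~\eqref{eq:UJ}, we obtain
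\[
0\le\frac KD-|J|-\tau\le\frac{M+2\ell}{M^{4M}}\le\frac1{M\cdot M^{3M}}\le\frac1{2^{\alpha+2}b^3}.
\]
Thus $a/b=|J|+\tau-n$ satisfies~\eqref{eq:exc}, and $R$ is exceptional. This proves Theorem~\ref{thm:conv}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:ach}}\label{sec:ach}

By~\eqref{eq:reduce}, it suffices to prove $d(D+R,R)\le(\alpha+145)L$. We first build $(u,e)$-designs with $e/u\le1/32$, and then use one of them as a component in the general case.

\subsection{Designs with a Small Ratio}

Call a real number $x\in[0,1/2]$ \emph{$r$-good} if $d(u,e)\le rL$ for all integers $e\le u$ with
\[
xu+L\le e\le xu+2L.
\]
By~\eqref{eq:base}, the number $0$ is $3$-good.

\begin{lemma}\label{lem:good}
Let $r\ge11$, $m\ge2$, and $0\le t\le m/4$ be integers. If $x_1,\dots,x_t$ are $r$-good, then $x=(m-\sum_jx_j)^{-1}$ is $(r+1)$-good. In particular, $1/m$ is $12$-good for every $m\ge2$.
\end{lemma}

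\begin{proof}
Note that $\max\{2,2t\}\le1/x\le m$. Take $e\le u$ with $xu+L\le e\le xu+2L$. If $e\le10L$, then~\eqref{eq:base} suffices. Otherwise, put $f_j=\lceil x_je\rceil+L$ for $j\le t$. Then $x_je+L\le f_j\le x_je+2L\le e$, so $d(e,f_j)\le rL$. The integer
\[
\rho=me-\sum_{j\le t}f_j-u=\frac{e-xu}{x}-\sum_{j\le t}(f_j-x_je)
\]
lies between $L/x-2tL\ge0$ and $2L/x\le2mL$.

For all $m\ge2$ we have $\lfloor m/2\rfloor-\lfloor m/4\rfloor\ge m/5$. So $\rho$ is a sum of integers $f_{t+1},\dots,f_{\lfloor m/2\rfloor}\in[0,10L]$. For these, $d(e,f_j)\le11L\le rL$ by~\eqref{eq:base}. Now $u=me-\sum_jf_j$, and~\eqref{eq:nest} gives $d(u,e)\le(r+1)L$.
\end{proof}

Put $\varepsilon(\nu)=1/(16(\nu+1))$.

\begin{lemma}\label{lem:dense}
Let $k\ge0$ and $\nu\ge1$ be integers. For every $y\in[0,\varepsilon(\nu)]$ there is a $(k+12)$-good $x$ with $0\le y-x\le\varepsilon(A_k(\nu))$.
\end{lemma}

\begin{proof}
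We use induction on $k$. If $y=0$, take $x=0$. Otherwise, let $m=\lceil1/y\rceil\ge16(\nu+1)$ and $s=m-1/y\in[0,1)$. For $k=0$, take $x=1/m$. Then $0\le y-x\le y^2\le\varepsilon(\nu+1)$.

Assume the statement for $k$. Subtract from $s$ the terms given by its first $\nu+4$ binary digits. Each of them is $12$-good, and the remainder is at most $2^{-\nu-4}\le\varepsilon(\nu)$. Next, apply the induction hypothesis to the current remainder and subtract the resulting number. Doing this $\nu+1$ times leaves a nonnegative remainder of at most
\[
\varepsilon\big(A_k^{(\nu+1)}(\nu)\big)=\varepsilon(A_{k+1}(\nu)).
\]
We have subtracted $t\le2\nu+5\le m/4$ numbers $x_1,\dots,x_t$, all $(k+12)$-good. By Lemma~\ref{lem:good}, $x=(m-\sum_jx_j)^{-1}$ is $(k+13)$-good. Moreover, $y-x=xy\,(s-\sum_jx_j)$, which lies in the required interval.
\end{proof}

\begin{lemma}\label{lem:small}
If $32e\le u\le D$, then $d(u,e)\le(\alpha+12)L$.
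\end{lemma}

\begin{proof}
For $e\le L$, use~\eqref{eq:base}. Otherwise, apply Lemma~\ref{lem:dense} with $k=\alpha$, $\nu=1$, and $y=(e-L)/u$. It gives an $(\alpha+12)$-good $x$ with $0\le y-x\le1/A_\alpha(1)\le L/u$. This means that $xu+L\le e\le xu+2L$.
\end{proof}

\subsection{The General Case}

\begin{lemma}\label{lem:top}
$d(D+R,R)\le(\alpha+145)L$.
\end{lemma}

\begin{proof}
If $R<66$, use~\eqref{eq:base}. Otherwise, let $u\in[2R,3R)$ be congruent to $D$ modulo $R$. Then $D+R-u$ is a nonnegative multiple of $R$. By~\eqref{eq:merge} and $d(R,R)\le2L$, it suffices to bound $d(u,R)$. Put $x=R/u\in(1/3,1/2]$.

Let $w=\lfloor R/66\rfloor$, and write $R=aw+\sigma$ with $0\le\sigma<w$. Then $a\ge66$ and $(a-66)w+\sigma\le65$, so $a+\sigma\le131$. Choose integers $f\in[0,w)$ and $b$ with
\[
u=(64w-f)+(2w+\sigma)+bw.
\]
Since $u\ge2R$, we have $b\ge2a-66\ge a$. We split the $u$ indices into three parts of these sizes, and select a random subset as follows.
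\begin{enumerate}
\item The first part carries a $(64w-f,32w)$-design of dimension at most $(\alpha+13)L$. It exists by~\eqref{eq:append} and Lemma~\ref{lem:small} applied to $(32w,f)$. With probability $x(64w-f)/(32w)\le1$, select a subset drawn from this design. Otherwise, select nothing here.
\item On the second part, every subspace is $\F_q^{L+\sigma}$. With probability $p$, select the whole part, which is $(L+\sigma)$-removable. Otherwise, select a uniform $\sigma$-subset, which is $\sigma$-removable. Here $p$ is defined by $2wp+\sigma=x(2w+\sigma)$. It lies in $[0,1]$ because $1/3<x\le1/2$ and $\sigma<w$.
\item The third part consists of $b$ plain blocks of size $w$. The number of indices selected so far is $\sigma+cw$ with $c\in\{0,2,32,34\}$. Select $a-c$ of the blocks uniformly at random.
\end{enumerate}
Exactly $R$ indices are selected. Each index in the first two parts is selected with probability $x$. The indices in the third part have a common selection probability, which must also be $x$, since all the probabilities sum to $R=xu$. The removability parameters add up to at most
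\[
(\alpha+12)L+(L+\sigma)+aL\le(\alpha+144)L.
\]
Lemma~\ref{lem:glue} now gives a $(u,R)$-design of dimension $(\alpha+145)L$.
\end{proof}

Lemma~\ref{lem:top} and~\eqref{eq:reduce} prove Theorem~\ref{thm:ach}.

\section{Proof of Theorem~\ref{thm:exact}}\label{sec:exact}

\subsection{Converse}

Let $R>L$, and define members and values as at the start of Section~\ref{sec:conv}. Values are multiples of $1/L$. By Lemma~\ref{lem:value}, it suffices to show that $R\mid D$ if every sequence has value at most $n+1$.

Call a sequence \emph{strict} if its increments are all positive. Any strict sequence extends to a strict sequence covering $[K]$. Suppose that the extension has $t$ increments of size at least $L$, and that the others sum to $z$. Then $t+z/L\le n+1$ and $tD+z\ge K$. If $t\le n$, then $z\ge(n-t)D+R>(n+1-t)L$, a contradiction. So $t=n+1$ and $z=0$, and the extension has exactly $n+1$ members. Since $n$ members cannot cover $[K]$, every strict sequence has two properties:
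\begin{itemize}
\item[(a)] its \emph{overlap} $\sum_i(D-N_i)$ is at most $D-R<D$;
\item[(b)] each of its members has an index that lies in no other member of the sequence.
\end{itemize}

A \emph{circuit} is a minimal family of members in which one member lies inside the union of the others. Consider a circuit with $W_0\subseteq W_1\cup\dots\cup W_j$. Here $j\ge2$, and every proper subfamily is strict in any order. If some index lay in exactly one member of the circuit, then listing that member last would give a strict sequence violating~(b). So each index of the union is covered at least twice, and the union has size at most $(j+1)D/2$. The overlap of $W_1,\dots,W_j$ is then at least $(j-1)D/2$, and~(a) forces $j=2$. Thus every circuit has three members, and any two of them share at least $D/2$ indices.

A member that meets another member has weight less than $1$. Each of its indices therefore lies in some other member. As $D\nmid K$, the members do not partition $[K]$, so there is a circuit $\{W_0,W_1,W_2\}$. Extend $W_1,W_2$ to a strict covering sequence $W_1,\dots,W_{n+1}$. By~(b), it is strict in any order.

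Suppose that some $W_i$ with $i\ge3$ meets another member. Take an index of $W_i$ as in~(b), and another member $W'$ containing it. The family $\{W',W_1,\dots,W_{n+1}\}$ contains a circuit. This circuit includes $W'$. It also includes $W_i$, because it covers the chosen index twice. Hence $|W_i\cap W_l|\ge D/2$ for some $l\in[n+1]\setminus\{i\}$. Listing $W_1,W_2$ first and $W_i$ last gives overlap at least $D$, contrary to~(a).

So $W_3,\dots,W_{n+1}$ meet no other member. The set $U=W_1\cup W_2$ has size $D+R$ and contains all the remaining members. Any two of these, together with $W_3,\dots,W_{n+1}$, form a strict sequence of length $n+1$, so they cover $U$. Their complements in $U$ are therefore pairwise disjoint sets of size $R$. The remaining members have total weight $(D+R)/D>1$, so no index lies in all of them. Hence the complements partition $U$, and $R\mid D$.

\subsection{Achievability}

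By~\eqref{eq:reduce}, it suffices to show $d(D+R,R)\le2L+1$. If $R=L+1$, this is~\eqref{eq:base}. In the other case, let $f=(-D)\bmod R$ and $m=\lceil D/R\rceil+1$. Then $D+R=mR-f$ and $f\le\lfloor m/2\rfloor$. Apply~\eqref{eq:nest} with $f$ of the numbers $f_j$ equal to $1$ and the rest equal to $0$. The bound follows, since $d(R,f_j)\le L+1$.\hfill$\square$

\section{Conclusion and Future Work}

We showed that the reciprocal of the IPLT capacity never exceeds $K/D+\alpha(D/L)+O(1)$, and that this is its true value for $K\equiv-1\pmod D$ and for almost all other residues. We also found all cases in which the converse of~\cite{HES} is tight, and obtained new exact capacities. The following questions remain.
\begin{enumerate}
\item The exact capacity is not known for all parameters. The constants $9$ and $144$ can probably be reduced, and the overhead at exceptional residues is only partly understood.
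\item Our protocols use large fields. The best rate over a given field is open.
\item It is not known whether a similar law holds for coefficient matrices that are not MDS, or for the multi-server problem of~\cite{EH}.
\end{enumerate}

\appendix[An Illustrative Example]

Let $K=8$, $D=5$, and $L=1$. Here~\eqref{eq:old} gives $1/4\le C\le1/2$, and Theorem~\ref{thm:exact} gives $C=1/3$. The construction turns a $(3,1)$-design into a $(5,3)$-design by~\eqref{eq:append}, and merges it with a $(3,3)$-design. Over $\F_5$, take the column vectors
\[
h_1=(1,0,0)^{\mathsf T},\quad h_2=(0,1,0)^{\mathsf T},\quad h_3=(1,1,0)^{\mathsf T},\quad h_4=h_5=(0,0,1)^{\mathsf T},\quad h_6=h_7=h_8=(1,2,1)^{\mathsf T}.
\]
Each row vector $\Phi$ below vanishes on $h_j$ exactly when $j\in S$:
\[
\begin{array}{c|ccccc}
S&\{1,4,5\}&\{2,4,5\}&\{3,4,5\}&\{1,2,3\}&\{6,7,8\}\\\hline
\Phi&(0,1,0)&(1,0,0)&(1,4,0)&(0,0,1)&(1,1,2)\\
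p(S)&1/8&1/8&1/8&2/8&3/8
\end{array}
\]
Every index lies in $S$ with probability $3/8$. The user draws $S$ and $\pi$ as in Lemma~\ref{lem:protocol}, sets $c_{\pi(i)}=v_i/(\Phi h_{\pi(i)})$ for $i\in W$, and draws the other $c_j$ uniformly from $\F_5\setminus\{0\}$. The query is $(\pi,c)$. The server returns the three rows of $Y=\sum_ic_{\pi(i)}h_{\pi(i)}X_i$, and $\Phi Y$ is the demand. The vector $c$ is uniform in $(\F_5\setminus\{0\})^8$ and independent of $(S,\pi)$, and $\pi$ is independent of $S$. So every message has posterior probability $5/8$ of being in the support, and the rate is exactly $1/3$.

\end{document}
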